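# Exact Adaptive Haar Sampling of Cartoon Images: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbuch, Dekel, and Deutsch proved that if a two-valued image jumps across a simple closed $C^2$ curve, then beyond some scale all of its nonzero Haar coefficients can be acquired adaptively, with at most 12 samples per nonzero coefficient of the preceding scale. In this work, we give a short proof of their theorem which needs only a regular simple closed $C^1$ curve. The horizontal and vertical coefficients on a dyadic square are integrals, with positive weights, of the two components of the normal to the curve. On a small square one of these components keeps its sign, so cancellation is impossible. A separate argument shows that sampling may start at any scale whose side length is at most the global radius of curvature of the curve.

**Key words.** adaptive compressed sampling, Haar wavelets, wavelet trees, cartoon images, divergence theorem

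**AMS subject classifications.** 42C40, 65T60, 68U10

## 1. Introduction

Compressed sensing [2], [3] recovers a sparse signal from a small number of linear measurements that are chosen in advance, at the price of solving an optimization problem. *Adaptive compressed sampling* (ACS) [1] measures wavelet coefficients directly and lets the values found at one scale decide what is measured at the next. Like zerotree coding [10], it relies on the tendency of a negligible coefficient to have negligible descendants.

The theoretical basis of ACS is [1, Theorem 3.1], which turns this tendency into an exact statement for the Haar system and for two-valued "cartoon" images with a simple closed $C^2$ edge. The difficulty is cancellation. The edge might cross a dyadic square in such a way that all three coefficients on that square vanish, and the sampling process would then lose it. The proof in [1], which is the only earlier proof known to us, excludes this at fine scales in three steps:

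1. *Isolating an arc.* The global radius of curvature is used to show that the disc circumscribed about a small square contains at most one arc of the edge [1, Lemma 3.4].
2. *Flattening the arc.* A length bound and a second order Taylor estimate confine this arc to a thin strip [1, Lemma 3.5].
3. *Comparing areas.* A linear system converts the vanishing of the coefficients into an equality of four areas, which is ruled out by a case analysis on the position of the strip [1, Lemma 3.6].

In this work, we replace all three steps by an observation about signs. We write two of the coefficients as integrals along the edge and note that one of the two integrands cannot change sign. Besides being shorter, this argument has the following advantages:

1. *No local description of the edge.* The number, length, and position of the arcs inside the square play no role.
2. *No curvature.* Only the continuity of the normal is used, so the theorem holds for regular simple closed $C^1$ curves, with the same constant 12.

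The boundary integral formula is not new. Manson, Petrova, and Schaefer [7] used the divergence theorem to compute wavelet coefficients of indicator functions, and Manson and Schaefer [8] evaluated planar Haar coefficients as line integrals for the purpose of rasterization. In a related direction, Sauer and Stock [9] showed that the rescaled horizontal and vertical Haar coefficients of a smooth function approximate its gradient. Our contribution is to combine the formula with the sign observation in order to prove nonvanishing. The sampling process and the count of samples are those of [1].

The paper is organized as follows. In section 2 we fix notation and derive the boundary formula. In section 3 we prove the theorem. Section 4, which is not needed for that proof, gives an explicit starting scale.

## 2. Haar coefficients of cartoon images

### 2.1. The Haar tree

A dyadic square of scale $j\in\mathbb Z$ is an *open* square $Q=I\times J$, where $I$ and $J$ are intervals of the form $(2^{-j}k,\,2^{-j}(k+1))$, $k\in\mathbb Z$. It contains four squares of scale $j+1$, its children. Let $h_I$ equal $1$ on the open left half of $I$, $-1$ on the open right half, and $0$ elsewhere. The Haar wavelets on $Q$ are

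$$
\psi_Q^1=2^j\,\mathbf 1_I(x)\,h_J(y),\qquad \psi_Q^2=2^j\,h_I(x)\,\mathbf 1_J(y),\qquad \psi_Q^3=2^j\,h_I(x)\,h_J(y).
$$

We write $w_Q^e=\langle f,\psi_Q^e\rangle$, and a *sample* is the evaluation of one such coefficient. Each wavelet has mean zero, so all three coefficients vanish when $f$ is constant on $Q$.

The primitive of $h_I$ is the tent function

$$
\Lambda_I(t):=\int_{-\infty}^t h_I(u)\,du=\operatorname{dist}(t,\mathbb R\setminus I),
$$

which is strictly positive on $I$ and zero elsewhere.

### 2.2. Coefficients as boundary integrals

Throughout, $\Gamma$ is a simple closed $C^1$ curve, $\Omega$ is the bounded domain that it encloses, and

$$
f=c_1+c_2\mathbf 1_\Omega. \tag{2.1}
$$

As in [1], where the parameter is arc length, curves are regular, that is, parameterized with nonvanishing derivative. The outward unit normal $n=(n_1,n_2)$ is therefore a continuous function on $\Gamma$. Taking $\Omega$ to be the exterior of $\Gamma$ would only change the constants in (2.1).

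We use the divergence theorem [4, Appendix C.2] in the form

$$
\iint_\Omega \partial_xB\,dx\,dy=\int_\Gamma B\,n_1\,ds,\qquad B\in C^1(\mathbb R^2),
$$

together with its analogue for $\partial_y$ and $n_2$. It gives, for every dyadic square $Q=I\times J$ of scale $j$ (compare [8]),

$$
w_Q^1=c_2\,2^j\int_{\Gamma\cap Q}\Lambda_J(y)\,n_2\,ds,\qquad
w_Q^2=c_2\,2^j\int_{\Gamma\cap Q}\Lambda_I(x)\,n_1\,ds. \tag{2.2}
$$

Indeed, choose smooth functions $u_m,v_m$, bounded by $1$ and vanishing outside $I$ and $J$, respectively, that converge at every point to $h_I$ and $\mathbf 1_J$. Apply the divergence theorem to $B(x,y)=v_m(y)\int_{-\infty}^x u_m$ and let $m\to\infty$. Dominated convergence on both sides yields

$$
\iint_\Omega h_I(x)\mathbf 1_J(y)\,dx\,dy=\int_\Gamma\Lambda_I(x)\mathbf 1_J(y)\,n_1\,ds .
$$

Since $c_1$ contributes nothing to $w_Q^2$, this is the second formula in (2.2). The first follows by exchanging $x$ and $y$.

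## 3. Exact acquisition of cartoon images

The *ACS process started at scale $T$* is given the nonzero coefficients of scale $T$, with their indices. For $j=T+1,T+2,\dots$, it takes each square of scale $j-1$ on which a nonzero coefficient is known and samples the three coefficients on each of its four children.

**Theorem 3.1.** *Let $f=c_1+c_2\mathbf 1_\Omega$, where $\Omega$ is bounded by a regular simple closed $C^1$ curve. There is $T\in\mathbb Z$ such that the ACS process started at scale $T$ acquires every nonzero Haar coefficient of $f$ of scale greater than $T$. Moreover, for each $j>T$,*

$$
\#\{\text{samples taken at scale } j\}\le 12\,\#\{(Q,e):\ Q\text{ has scale } j-1,\ w_Q^e\ne0\}. \tag{3.1}
$$

*Remark.* This contains [1, Theorem 3.1], where the curve is $C^2$ and the nonzero coefficients of all scales $j\le T$ are given.

The proof rests on one lemma.

**Lemma 3.2.** *Let $c_2\neq0$, and let $Q$ be a dyadic square that meets $\Gamma$. If $n(p)\cdot n(q)>0$ for all $p,q\in\Gamma\cap Q$, then $w_Q^1\ne0$ or $w_Q^2\neq0$.*

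*Proof.* Vectors in opposite closed quadrants of the plane have a nonpositive inner product. Hence the normals on $\Gamma\cap Q$ avoid one closed quadrant from each of the two opposite pairs. The two avoided quadrants are adjacent, so together they form a closed half-plane bounded by a coordinate axis. In other words, one of $n_1,n_2$ is strictly positive throughout $\Gamma\cap Q$ or strictly negative throughout $\Gamma\cap Q$.

The tent functions in (2.2) are strictly positive on $Q$. The set $\Gamma\cap Q$ has positive length, because it is nonempty and $Q$ is open. Thus one of the integrals in (2.2) is nonzero. ∎

*Proof of Theorem 3.1.* If $c_2=0$, all coefficients vanish and no samples are taken, so let $c_2\neq0$. The unit vector field $n$ is uniformly continuous on the compact set $\Gamma$. We may therefore choose $T$ such that

$$
n(p)\cdot n(q)>0\quad\text{whenever } p,q\in\Gamma,\ \ |p-q|<\sqrt2\,2^{-T}. \tag{3.2}
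$$

Lemma 3.2 then applies to every square of scale at least $T$ that meets $\Gamma$.

Let $j>T$, and assume by induction that the nonzero coefficients of scale $j-1$ are known. Suppose that $w_Q^e\neq0$ for a square $Q$ of scale $j$. Then $f$ is not constant on $Q$, so $Q$ meets $\Gamma$, and so does its parent. By Lemma 3.2 the parent carries a nonzero coefficient. Hence the process samples $w_Q^e$, which completes the induction.

The process takes $4\cdot3=12$ samples for each square of scale $j-1$ that carries a nonzero coefficient. This gives (3.1). ∎

*Remark.* It matters that the squares are open. If $\Gamma$ only touches the boundary of a square, then all three coefficients on it vanish, as do those on its descendants.

## 4. An explicit starting scale

The statement of [1, Theorem 3.1] asserts only that $T$ exists, but its proof also gives quantitative conditions. These are

$$
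2^{-T}\le\rho_G\qquad\text{and}\qquad 32\pi^2M\le2^{T},
$$

where $M$ bounds the curvature and $\rho_G$ is defined below (see [1, (3.12), (3.15)], with $\alpha=16$). We show that the first condition alone suffices.

**Definition 4.1** ([5]). The *global radius of curvature* $\rho_G$ of $\Gamma$ is the infimum of the radii of the circles through three distinct points of $\Gamma$. A collinear triple is assigned infinite radius.

**Proposition 4.2.** *In the setting of Theorem 3.1, every integer $T$ with $2^{-T}\le\rho_G$ satisfies (3.2), and hence the conclusion of the theorem.*

The proof is the known argument that tangent discs on both sides of a boundary control the variation of its normal; see Walther [11] and Lewicka and Peres [6]. We include it for completeness.

*Proof.* Write $\rho=\rho_G>0$. Let $p,q,z\in\Gamma$ be distinct, and let $d$ be the distance from $q$ to the line through $p$ and $z$. The circle through the three points has radius $|q-p|\,|q-z|/(2d)$, so $2\rho d\le|q-p|\,|q-z|$. Letting $z\to p$ along $\Gamma$, we obtain

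$$
2\rho\,|(q-p)\cdot n(p)|\le|q-p|^2,\qquad p,q\in\Gamma .
$$

This says that the open discs $D^\pm(p)$ of radius $\rho$ centered at $p\pm\rho\,n(p)$ do not meet $\Gamma$. Since these discs are connected and $n$ points outward, $D^-(p)$ lies inside $\Omega$ and $D^+(p)$ lies outside.

Consequently $D^\pm(p)$ is disjoint from $D^\mp(q)$ for all $p,q\in\Gamma$, that is,

$$
\bigl|(p-q)\pm\rho\,(n(p)+n(q))\bigr|\ge2\rho .
$$

Squaring and averaging over the two signs gives $|p-q|^2+\rho^2|n(p)+n(q)|^2\ge4\rho^2$, or equivalently

$$
n(p)\cdot n(q)\ge1-\frac{|p-q|^2}{2\rho^2}.
$$

The right-hand side is positive when $|p-q|<\sqrt2\,2^{-T}\le\sqrt2\,\rho$. ∎

*Remark.* For this sampling process, the hypothesis cannot be weakened to $2^{-T}\le C\rho_G$ with any $C>\sqrt2$. Let $c_2\ne0$, and let $\Omega$ be a disc of radius $\rho<2^{-T}/\sqrt2$ concentric with a square $Q$ of scale $T$, so that $\rho_G=\rho$. By symmetry all three coefficients on $Q$ vanish, and the process never samples inside $Q$. However, $f$ is not almost everywhere constant on $Q$. By completeness of the Haar system, some descendant of $Q$ carries a nonzero coefficient, which is missed.

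## 5. Conclusions

For a two-valued image whose edge is a regular simple closed $C^1$ curve, exact adaptive Haar sampling follows from the positivity of the tent function and the uniform continuity of the normal. Curvature enters only if one wants an explicit starting scale, and then the global radius of curvature is enough. As in [1], the result concerns exact samples, and we make no claim about noisy measurements or other wavelet systems.
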